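# Tight cost–diameter exponents for shallow-light trees under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Shallow-Light Steiner Tree* (SLST) problem asks for a cheapest tree that contains given terminals and has diameter at most $L$. A $(\rho,\beta)$-approximation may exceed the optimal cost by a factor $\rho$ and the bound $L$ by a factor $\beta$. Kortsarz and Nutov gave an $(O(\log^2 n),O(\log n))$-approximation for node costs and asked whether it can be improved.

We determine the exponents in the tradeoff between the two factors. The lower bounds assume the Satisfiability Hypothesis, which says that 3SAT has no $2^{O(N^{1-\eta})}$-time algorithm for any $\eta>0$. Fix $\alpha,\gamma>0$ and consider polynomial-time $(2^{\log^\alpha n},\log^\gamma n)$-approximations.

- With node costs, none exists if $\alpha+\gamma<1$, and one exists if $\alpha+\gamma>1$.
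- With edge costs, none exists if $\alpha+2\gamma<1$, even for spanning trees with unit lengths. A randomized one exists if $\alpha+2\gamma>1$.

Thus, under the randomized form of the hypothesis, the diameter violation needed for polylogarithmic cost has exponent exactly $1$ for node costs and exactly $1/2$ for edge costs.

**Key-words:** Network design, Node costs, Shallow-light trees, Bicriteria approximation, Hardness of approximation.

## 1 Introduction

A cheap network may have very long routes, so it is natural to minimize cost subject to a bound on the diameter. The classical algorithms for this task merge clusters of terminals in rounds. Each round adds a multiple of the bound to the diameter, and the violation ends up logarithmic. We ask how much of this violation is forced.

The answer depends on whether the costs lie on the nodes or on the edges. Without a diameter bound, the two models differ by a logarithmic factor in the cost ratio [15]. With a diameter bound, they have different tradeoff curves.

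### 1.1 Problems considered

Graphs are undirected, costs and lengths are nonnegative, $n=|V|$, and logarithms are binary. The largest distance in $T$ under the lengths $\ell$ is denoted $\mathsf{diam}_\ell(T)$.

**Shallow-Light Steiner Tree (SLST)**
*Instance:* A graph $G=(V,E)$ with costs $c$ and lengths $\ell$, terminals $U\subseteq V$, and a bound $L$.
*Objective:* Minimize $c(T)$ over the trees $T\subseteq G$ that contain $U$ and satisfy $\mathsf{diam}_\ell(T)\le L$.

In Node-SLST the costs and lengths are on the nodes, and in Edge-SLST they are on the edges. On a feasible instance, a *$(\rho,\beta)$-approximation* returns a tree containing $U$ of cost at most $\rho\cdot\mathsf{opt}$ and diameter at most $\beta L$. We call $\beta$ the *slack*.

Our lower bounds use the following assumption of Stearns and Hunt [22].

**Satisfiability Hypothesis (SH).** For no $\eta>0$ can 3SAT formulas of size $N$ be decided in time $2^{O(N^{1-\eta})}$.

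If SH is assumed for bounded-error randomized algorithms, then our lower bounds also hold for such algorithms.

### 1.2 Relations between the problems considered

Subdividing the edges reduces Edge-SLST to Node-SLST. The case $U=V$ of Edge-SLST is the bounded-diameter, or length-constrained, minimum spanning tree problem. Bounding the distances from a root instead of the diameter changes the slack by a constant factor.

Both versions reduce, with constant slack, to Directed Steiner Tree. They therefore have polylogarithmic cost ratio with constant slack in *quasi-polynomial* time [4]. For this reason we need a quantitative assumption such as SH.

### 1.3 Related work

Marathe et al. [18] gave an $(O(\log n),O(\log n))$-approximation for Edge-SLST. Kapoor and Sarwat [14] lowered the cost ratio at the price of more slack. In the other direction, Hershkowitz and Huang [11] obtained $(O(n^\varepsilon/\varepsilon),O(1/\varepsilon))$ for spanning trees. This gives polylogarithmic cost with slack $O(\log n/\log\log n)$. Hop-constrained tree embeddings [9, 7] handle more general problems with polylogarithmic slack. For Node-SLST, Kortsarz and Nutov [16] obtained $(O(\log^2n),O(\log n))$, and their second open problem asks for an improvement.

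The published lower bounds that we know of stop at a small constant slack. For example, [12] excludes ratio $\log^{2-\varepsilon}n$ with slack below $2$ for rooted spanning trees, unless NP has quasi-polynomial Las Vegas algorithms. Both [12] and [13] point out that no polylogarithmic ratio with constant slack is known in general graphs.

Recently, Belgi and Nutov [3] and several concurrent groups (see [3, Section 1.7]) proved conditional superpolylogarithmic hardness for Directed Steiner Tree. That hardness does not by itself survive slack, because slack lets a path travel against the intended direction.

### 1.4 Our results

The main results are two lower bounds.

**Theorem 1.1** *Assume SH, and fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Then Node-SLST has no polynomial-time $(2^{\log^\alpha n},\log^\gamma n)$-approximation.*

**Theorem 1.2** *Assume SH, and fix $\alpha,\gamma>0$ with $\alpha+2\gamma<1$. Then Edge-SLST has no polynomial-time $(2^{\log^\alpha n},\log^\gamma n)$-approximation, even if $U=V$ and all lengths are $1$.*

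Two algorithms show that these regions are the right ones. Their running times are polynomials that do not depend on the parameters $q$ and $h$.

**Theorem 1.3** *For every integer $4\le q\le n$, Node-SLST has a deterministic polynomial-time $(O(q\log n),O(\log n/\log q))$-approximation.*

**Theorem 1.4** *For every integer $1\le h\le\sqrt{\log n}$, Edge-SLST has a randomized polynomial-time algorithm that with high probability is an $(n^{1/h^2}\log^{O(1)}n,\ O(h\log\log n))$-approximation.*

If $\alpha+\gamma>1$, take $\log q\approx\log^{\alpha'}n$ with $\max\{0,1-\gamma\}<\alpha'<\min\{\alpha,1\}$. If $\alpha+2\gamma>1$, take $h\approx\log^{\gamma'}n$ with $\max\{0,(1-\alpha)/2\}<\gamma'<\min\{\gamma,1/2\}$. For large $n$ this gives the two positive statements in the abstract.

With $q=4$, Theorem 1.3 removes a logarithm from the cost ratio of [16]. With $q=\lceil\log n\rceil$, it keeps that cost ratio and has slack $O(\log n/\log\log n)$. Under SH, Theorem 1.1 shows that no fixed power of $\log n$ can be saved in this slack.

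## 2 Algorithm for Node-SLST

This section proves Theorem 1.3. We merge clusters as in [18, 16], using a variant of the spiders of [15] that has at least $q$ legs.

Fix $r\in U$, and root an optimal tree $T^*$ at $r$. A *leg* from $v$ to a terminal $s$ is a $vs$-path of length at most $L$. Its cost does not count $v$. By [10] we can compute a leg of at most twice the minimum cost for every pair $v,s$ that has one.

A *star* consists of a node $v$ and the computed legs to at least $q$ distinct terminals. Its *price* is $c(v)$ plus the costs of the legs, and its *density* is its price per terminal. A star of minimum density on a given set of terminals is found by trying every $v$ and sorting its legs.

**Lemma 2.1** *Every set $S\subseteq U$ with $|S|\ge q$ has a star of density at most $4q\cdot\mathsf{opt}/|S|$.*

**Proof:** Repeatedly take a deepest node $v$ of $T^*$ whose current subtree contains at least $q$ members of $S$. Join $v$ to these members by their tree paths, and delete the subtree. Each node of the subtree other than $v$ lies on fewer than $q$ of the paths. So the corresponding stars have total price at most $2q\cdot\mathsf{opt}$. Together they cover at least $\max\{q,|S|-q\}\ge|S|/2$ terminals. $\square$

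Initially every terminal is a *center*. A round starts with $k>2q$ centers, all of them *free*. While at least $\max\{q,k/q\}$ centers are free, buy a minimum-density star on the free centers. Its terminals cease to be free, and only one of them remains a center.

By Lemma 2.1 and the harmonic sum, a round costs at most $4q(1+\ln q)\mathsf{opt}$. It leaves at most $\max\{2q,2k/q\}$ centers, and it adds at most $2L$ to the distance from any terminal to the nearest center.

After $O(\log n/\log q)$ rounds at most $2q$ centers remain. Join them to $r$ by legs, and return a shortest-path tree from $r$ in the graph bought. Its cost is $O(q\log n)\cdot\mathsf{opt}$ and its diameter is $O(\log n/\log q)\cdot L$. This proves Theorem 1.3.

## 3 Algorithm for Edge-SLST

This section proves Theorem 1.4. There are $h$ merging rounds, and each round handles $h$ scales of cost.

### 3.1 Scales in an optimal tree

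Fix $r\in U$ and root $T^*$ at $r$. If $\mathsf{opt}=0$, a shortest-path tree on the edges of cost zero suffices. Otherwise guess $C\in[\mathsf{opt},2\,\mathsf{opt}]$ by trying powers of two, and keep the cheapest output that meets the diameter guarantee.

Let $\Delta=\lceil(2n)^{1/h^2}\rceil$ and $B=\Delta^{h^2}$, so that $2n\le B\le2n^2$. Replace each cost $c(e)$ by $\lfloor c(e)B/(2C)\rfloor+1$. Now costs are positive integers and $c(T^*)<B$. It suffices to find a solution of cost $\Delta B\log^{O(1)}n$. Shortest paths under any cost bound $O(B)$ can be computed exactly by dynamic programming.

For $0\le i\le h^2$, build a set $N_i\subseteq V(T^*)$ from the leaves upward. Put $v\ne r$ into $N_i$ if some descending path from $v$ avoids the nodes already chosen and, together with the parent edge of $v$, costs at least $\Delta^i$. Finally add $r$.

These witnessing paths are edge-disjoint, so $|N_i|\le B/\Delta^i$. Every node is within cost less than $\Delta^i$ of its nearest ancestor in $N_i$, where a node counts as its own ancestor. In particular $N_0=V(T^*)$.

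For a terminal $s$ let $p_0(s)=s$, and let $p_i(s)$ be the nearest ancestor of $p_{i-1}(s)$ in $N_i$. The tree path from $s$ to $p_i(s)$ costs at most $2\Delta^i$. For $0\le j<h$, let $\ell_j(s)$ be the length of the tree path from $p_{jh}(s)$ to $p_{(j+1)h}(s)$. Then

$$\sum_{j=0}^{h-1}\ell_j(s)\le L. \tag{1}$$

### 3.2 A forest of clusters

Fix a length $d$. The *$i$-ball* of $u$ consists of the nodes reachable from $u$ by a path of length at most $d$ and cost at most $2\Delta^i$. The next lemma combines sparse covers [1] with a stopping rule in the style of Seymour [21]. See also [7].

**Lemma 3.1** *Given $X\subseteq V$ and $i$, one can find in polynomial time sets $X_1,X_2,\ldots\subseteq X$ such that:*

1. *every nonempty intersection of $X$ with an $i$-ball lies in some $X_k$;*
2. *any two nodes of one $X_k$ are joined in $G$ by a path of length $O(d\log\log n)$ and cost $O(\Delta^i\log\log n)$;*
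3. *$\sum_k|X_k|^2\le2|X|^2$.*

**Proof:** List the nonempty intersections of $X$ with $i$-balls. While the list is nonempty, let $Z_0$ consist of one node of a listed set, and let $Z_{j+1}$ be the union of the listed sets that meet $Z_j$. Take the first $j$ with $|Z_{j+1}|^2\le2|X||Z_j|$. Output $Z_{j+1}$, and remove from the list all sets that meet $Z_j$.

Put $y_j=|X|/|Z_j|$. The stopping condition holds if $y_j\le2$, and its failure implies $y_{j+1}<\sqrt{y_j}$. Hence $j\le\lceil\log\log n\rceil$, which gives property 2. Every removed set lies in the output, which gives property 1. The stopping sets $Z_j$ of different iterations are disjoint, which gives property 3. $\square$

Consider round $j$, and put $a=jh$. The round has a set $S\subseteq U$ of centers, with positive integer weights $w$ of total at most $n$.

We build a forest of *clusters*. Its roots, at level $a+h$, come from Lemma 3.1 with $X=V$ and $i=a+h$. For $i>a$, the children of a level-$(i+1)$ cluster $X$ come from the lemma with $X$ and $i$. The children of a level-$(a+1)$ cluster are its singletons. By property 3, each level has at most $2^hn^2$ clusters.

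A level-$i$ cluster has *price* $\Delta^i$. A level-$a$ cluster $\{v\}$ *serves* $s\in S$ if some $vs$-path has length at most $L$ and cost at most $2\Delta^a$. A *selection* is a set of clusters that is closed under taking parents.

**Lemma 3.2** *One can find in polynomial time a selection of price $O(hB\log^2n)$ that serves weight at least $w(\{s\in S:\ell_j(s)\le d\})$.*

**Proof:** For $a\le i\le a+h$ and $u\in N_i$, let
$$D_i(u)=\{p_a(s):s\in S,\ \ell_j(s)\le d,\ p_i(s)=u\}.$$
This set lies in the $i$-ball of $u$. For $i<a+h$ it also lies in $D_{i+1}(u')$, where $u'$ is the nearest ancestor of $u$ in $N_{i+1}$. Moreover $D_a(u)\subseteq\{u\}$.

Going down the levels, property 1 lets us assign to each nonempty $D_i(u)$ a level-$i$ cluster containing it, whose parent is the cluster assigned to $D_{i+1}(u')$. This selection serves every $s$ with $\ell_j(s)\le d$. Its price is at most $\sum_i|N_i|\Delta^i\le(h+1)B$.

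We now use [2, Theorem 1(i)]. Given a rooted graph on $n'$ nodes with edge costs, a budget $B'$ and a monotone submodular reward, it finds in polynomial time a rooted tree of cost $O(B'\log n')$ that earns at least half the best reward within budget $B'$.

Add a dummy root to the forest and put each price on the parent edge. Apply the theorem $\lceil\log n\rceil+1$ times with $B'=(h+1)B$, the reward being the weight of the newly served centers. Each application halves the deficit. The weights are integers, so no deficit remains. $\square$

### 3.3 Proof of Theorem 1.4

Start with $k$ terminals as centers of weight $1$. Round $j=0,\ldots,h-1$ is as follows.

1. Apply Lemma 3.2 for every $d\in\{L,L/2,\ldots,L/2^{\lceil\log h\rceil}\}$.
2. Choose a representative node in each selected cluster. Join it to the representative of the parent cluster, if there is one, by a path given by property 2.
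3. For each center $s$, let $d(s)$ be the least $d$ whose selection serves $s$. Buy a path from $s$ to a serving singleton of that selection.
4. Centers attached to the same tree of the same selection form a *group*. In each group, choose one center with probability proportional to its weight, as in [19]. It receives the weight of the group, and the others cease to be centers.

At the end, join each remaining center to $r$ by a path of length at most $L$ and cost at most $B$.

*Cost.* The total price in a round is $B\log^{O(1)}n$, so Step 2 costs $\Delta B\log^{O(1)}n$. Each group has its own root cluster, of price $\Delta^{a+h}$. Hence the next round has at most $(B/\Delta^{a+h})\log^{O(1)}n$ centers. The first round has at most $n\le B$ centers. It follows that each Step 3, and the final connection, cost $B\log^{O(1)}n$.

*Length.* Let $w_j(s)$ be the weight of $s$ at the start of round $j$, taken to be zero if $s$ is not a center. Step 4 preserves expected weights, so $\mathbb E\,w_j(s)=1$.

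For every tried $d$, the centers with $d(s)\le d$ weigh at least as much as those with $\ell_j(s)\le d$. Therefore
$$\sum_s w_j(s)\,d(s)\le\sum_s w_j(s)\bigl(2\ell_j(s)+L/h\bigr).$$
The numbers $\ell_j(s)$ depend only on $T^*$. By (1), the expectation of the right side, summed over all rounds, is at most $3kL$.

A center $s$ is within distance $2L+O(h\,d(s)\log\log n)$ of the new center of its group. So the expected sum of the distances from the $k$ terminals to $r$ is $O(khL\log\log n)$.

For a suitable threshold $O(hL\log\log n)$, the expected number of terminals farther from $r$ than the threshold is thus at most $k/2$. Repeat the algorithm on those terminals, keeping the same $T^*$ in the analysis. After $O(\log n)$ repetitions none remains, with high probability. Return a shortest-path tree from $r$ in the union of everything bought. $\square$

## 4 Lower bounds for SLST

This section proves Theorems 1.1 and 1.2. From the Directed Steiner Tree reduction of [3] we borrow the following scheme, with its method of charging. A path chooses an assignment block by block and keeps only a short record of each choice. A later false answer about a block loses most of the terminals.

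Slack creates two further ways to cheat. First, a path may climb backwards and use a choice that was never paid for. We make this take length, and we design tests that tolerate a constant fraction of unpaid choices (Sections 4.1–4.3). Second, a path may re-enter the graph through a terminal. We handle this by a recursion modelled on the Maximum Covering Tree construction of [16] (Sections 4.4–4.5).

### 4.1 The source problem

We use the quasi-linear PCP theorem [5], followed by the standard reduction to bounded occurrence [20].

**Theorem 4.1 ([5, 20])** *There are constants $\delta>0$ and $D$, and a polynomial-time reduction from 3SAT instances of size $N$ to 3CNF formulas on $\nu\le N\log^{O(1)}N$ variables, in which each variable occurs in between $1$ and $D$ clauses. A YES instance gives a satisfiable formula. For a NO instance, every assignment violates at least a $\delta$ fraction of the clauses.*

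Fix a constant $0<\varepsilon\le\delta/(168D)$ with $(56/\delta)^\varepsilon(1-\delta/2)\le1$. Let $h\le\nu$ and $Q$ be positive integers, and put $\theta=\lceil\varepsilon Q/h\rceil$. Split the variables into $h$ *blocks* of size at most $2\nu/h$. There are at least $\nu/3$ clauses, so a random clause meets a given block with probability at most $6D/h$.

A sequence of $Q$ clauses has $3Q$ *positions*, each asking for one variable. By the Chernoff bound there is an integer $\sigma=O(\theta+\log h)$ such that, in at least half of all sequences, no block is asked at more than $\sigma$ positions. These sequences are the *tests*, and $\mathcal T$ is the set of tests.

A *reply* gives one bit for each position. It is *legal* if it satisfies each of the $Q$ clauses. No consistency between positions is required. A position is *wrong* for an assignment $a$ if its bit differs from the value of its variable under $a$.

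**Lemma 4.2** *In a NO instance, let $a$ be an assignment and let $I$ be a set of at most $\varepsilon h$ blocks. At most $2^{1-\varepsilon Q}|\mathcal T|$ pairs of a test and a legal reply have $\varepsilon Q$ or fewer wrong positions outside $I$.*

**Proof:** Let $\tau=\delta/28$. For a clause $C$, let $f(C)$ be the sum of $\tau^j$ over its seven satisfying replies, where $j$ is the number of wrong positions outside $I$.

Always $f(C)\le7$. If $C$ avoids $I$, then $f(C)\le1+7\tau$ when $a$ satisfies $C$, and $f(C)\le7\tau$ otherwise. For a random clause, therefore,
$$\mathbb E f(C)\le1-\delta+7\tau+42D\varepsilon\le1-\delta/2.$$
So the sum of $f(C_1)\cdots f(C_Q)$ over all sequences is at most $2|\mathcal T|(1-\delta/2)^Q$. Each pair in the statement contributes at least $\tau^{\varepsilon Q}$ to this sum. The bound follows from the choice of $\varepsilon$. $\square$

### 4.2 Records and labels

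We need very short records that can check an answer consisting of a single bit. We obtain them from the two-server private information retrieval scheme of Dvir and Gopi [6]. Identity (2) below is essentially the form of that scheme used in [17].

**Theorem 4.3 (Grolmusz [8]; see [6])** *For some $p=\nu^{o(1)}$, one can construct in polynomial time vectors $u_x,v_x\in\mathbb Z_6^p$, for $x\in[\nu]$, such that $\langle u_x,v_x\rangle=0$ and $\langle u_y,v_x\rangle\in\{1,3,4\}$ whenever $y\ne x$.*

We reduce these vectors modulo $2$ or $3$ as needed. For an assignment $a$ to a block and for $z\in\mathbb Z_2^p$, let
$$g_a(z)=\sum_y a_y(-1)^{\langle z,u_y\rangle}(1,u_y)\in\mathbb Z_3^{p+1},$$
where $y$ ranges over the block.

A *cell* is a triple $(z,e,g)\in\mathbb Z_2^p\times\mathbb Z_3\times\mathbb Z_3^{p+1}$. It *fits* $a$ if $g=g_a(z)$. Given a variable $x$ of the block and a bit $b$, put $\psi=(-1)^{\langle z,u_x\rangle}\langle g,(1,-v_x)\rangle$. The *label* of the cell is
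$$(z,\ \psi-b)\quad\text{if }e=0,\qquad\qquad(z+v_x,\ b-\psi+e)\quad\text{if }e\ne0.$$
The label lies in $\mathbb Z_2^p\times\mathbb Z_3$, and it is computed without reference to $a$.

**Lemma 4.4** *The cells that fit $a$ attain all labels if $b=a_x$, and exactly two thirds of the labels otherwise.*

**Proof:** For a fitting cell, $\psi$ equals
$$\psi(z)=\sum_y a_y(-1)^{\langle z,u_x+u_y\rangle}\bigl(1-\langle u_y,v_x\rangle\bigr)\pmod 3.$$
The term $y=x$ equals $a_x$. Terms with $\langle u_y,v_x\rangle\in\{1,4\}$ vanish. Terms with $\langle u_y,v_x\rangle=3$ change sign when $z$ is replaced by $z+v_x$. Hence
$$\psi(z)+\psi(z+v_x)=2a_x.\tag{2}$$
Exactly three fitting cells have a label with first coordinate $z$, namely those that begin with $(z,0)$ and $(z+v_x,\pm1)$. Put $\zeta=\psi(z)-b$. By (2), their second coordinates are $\zeta$ and $\zeta+2(b-a_x)\pm1$. These are three distinct values if $b=a_x$, and two distinct values otherwise. $\square$

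A *record* is an array of cells with $\sigma$ rows and $K=\lceil7Q/\theta\rceil$ columns. It fits $a$ if all its cells do. Exactly $t=(3\cdot2^p)^{\sigma K}$ records fit each $a$. Since $\sigma K=O(Q\log(2h))$, there are at most $2^{Q\nu^{o(1)}}$ records in all.

A test and a reply give a record for block $i$ a *label*, cell by cell. Row $j$ uses the variable and the bit at the $j$th position that asks block $i$. If there is no such position, a cell $(z,e,g)$ of that row gets the label $(z,e)$. There are $t$ possible record labels. Since $(2/3)^7<1/16$, Lemma 4.4 gives the following.

**Corollary 4.5** *Fix a test, a reply, and an assignment $a$ to block $i$. If no position of the block is wrong, the records that fit $a$ attain all $t$ labels. If at least $\theta$ positions are wrong, they attain at most $16^{-Q}t$ labels.*

A *color* consists of a test and one record label for each block. The set $\Omega$ of colors has size $|\mathcal T|t^h\ge4$. A sequence $(s_1,\ldots,s_h)$ of records *has* a color if some legal reply to the color's test gives every $s_i$ the prescribed label.

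### 4.3 The gadget

Let $\lambda$ be a positive integer. In the edge version put $m=\lceil\lambda/\varepsilon\rceil$, assume that $m$ divides $h$, and put $\Lambda=\lambda h/m$. Note that $\Lambda\le\varepsilon h$. The gadget $\Gamma$ is the following layered graph.

- For $0\le i\le h$ there is a *state* $(S,\mu)$ for each sequence $S$ of $i$ records and each *memory* $\mu$. A memory is an assignment to the last $i\bmod m$ of the first $i$ blocks. The state with $i=0$ is the root.
- For $i<h$ and each assignment $a$ to block $i+1$, there is a *choice* $(S,\mu,a)$. It is joined to $(S,\mu)$ by an edge of cost $t^{-i}$.
- For each record $s$ that fits $a$, this choice is joined to a state with sequence $Ss$. If $m\nmid i+1$, that state has memory $\mu a$. Otherwise its memory is empty, and the edge has length $1$.
- Each state with $i=h$ is joined to its own pendant *exit* by an edge of cost $t^{-h}$. The exit inherits the state's record sequence and the colors of that sequence.

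All other costs and lengths are zero.

In the node version take $m=1$ and $\Lambda=1$. Move each positive cost onto its choice or exit, and make *all* lengths in $\Gamma$ zero.

A subgraph of $\Gamma$ *reaches* a color if it contains a path of length at most $\Lambda$ from the root to an exit with that color.

**Lemma 4.6** *The following hold in both versions.*

(i) *In a YES instance, some rooted subtree of $\Gamma$ of cost $h+1$ contains an exit of every color within distance $\Lambda/\lambda$ of the root.*

(ii) *In a NO instance, every subgraph $H$ of $\Gamma$ reaches at most $2^{1-\varepsilon Q}c(H)|\Omega|$ colors.*

**Proof:** For (i), follow a satisfying assignment at every choice, and take all fitting records and the resulting exits. This uses $t^i$ states with $i$ records, so the cost is $h+1$. The exits are at distance $h/m=\Lambda/\lambda$ in the edge version and $0$ in the node version. Truthful replies are legal, so Corollary 4.5 gives every color.

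For (ii), call a pair $(S,a)$ *bought* if $H$ pays the cost of some choice $(S,\mu,a)$. Consider an exit $(s_1,\ldots,s_h)$ that is joined to the root in $H$ by a simple path $P$ of length at most $\Lambda$. Write $S_i=(s_1,\ldots,s_i)$. Call block $i$ *paid* if $s_i$ fits some $a_i$ for which $(S_{i-1},a_i)$ is bought.

We first show that at most $\varepsilon h$ blocks are unpaid. The first node of $P$ whose sequence begins with $S_i$ is entered from a choice $w_i=(S_{i-1},\mu,a)$ such that $s_i$ fits $a$. In the node version $H$ pays for $w_i$, so every block is paid.

In the edge version, draw the root at the top. If block $i$ is unpaid, then $P$ avoids the only upward edge of $w_i$. So $w_i$ is a *peak*, meaning that both of its neighbours on $P$ lie below it. The path starts and ends with a downward step, so it has as many valleys as peaks. Only a state with empty memory can have two upward edges, and these have length $1$. Hence $P$ has at most $\Lambda/2\le\varepsilon h$ valleys, as required.

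For this exit, fix $a_i$ for every paid block, and extend these to a full assignment $a$. Each color of the exit is determined by a test and a legal reply. There are two cases.

*Every paid block has fewer than $\theta$ wrong positions.* Then the paid blocks have at most $h(\theta-1)\le\varepsilon Q$ wrong positions in total. Charge the color to the exit. By Lemma 4.2, the exit receives at most $2^{1-\varepsilon Q}|\mathcal T|=2^{1-\varepsilon Q}t^{-h}|\Omega|$ colors.

*Some paid block $i$ has at least $\theta$ wrong positions.* Charge the color to $(S_{i-1},a_i)$. We count the colors charged to this pair by all exits together. There are at most $|\mathcal T|8^Q$ pairs of a test and a reply. Each of them, together with $S_{i-1}$, determines the first $i-1$ labels. By Corollary 4.5, label $i$ takes at most $16^{-Q}t$ values. The later labels take at most $t^{h-i}$ values. The total is at most $2^{-Q}t^{-(i-1)}|\Omega|$.

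An exit costs $t^{-h}$, and a bought pair for block $i$ costs at least $t^{-(i-1)}$. Summing the charges proves (ii). $\square$

### 4.4 The reduction

The graph $G$ consists of copies of $\Gamma$ and one *terminal* for each word in $\Omega^\lambda$. Each copy has an *address* $\pi\in\Omega^j$ with $j<\lambda$, and its costs are multiplied by $|\Omega|^{-j}$. Many copies may share an address. A node of a copy has the address of that copy, and a terminal is its own address. A *long edge* has cost $0$ and length $\Lambda$.

Start with one copy whose address is empty, and call its root $r$. For every copy with address $\pi$, every exit of the copy, and every color $\omega$ of that exit, add a *link* as follows.

- If $|\pi|<\lambda-1$, create a new copy with address $\pi\omega$, and join the exit to its root by an edge of cost and length $0$.
- If $|\pi|=\lambda-1$, join the exit to the terminal $\pi\omega$ by a long edge.

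Finally fix $\omega_0\in\Omega$. Join every node of every copy with address $\pi$ to the terminal $\pi\omega_0\cdots\omega_0$ by an *auxiliary* long edge. These edges will let us span the whole graph.

### 4.5 Analysis

**Lemma 4.7 (The YES instance)** *Some tree in $G$ of cost at most $\lambda(h+1)$ joins every terminal to $r$ within distance $2\Lambda$.*

**Proof:** Take the tree of Lemma 4.6(i) in the first copy, follow one link for each color, and repeat. At depth $j$ this uses $|\Omega|^j$ copies, each at cost $(h+1)|\Omega|^{-j}$. The path to a terminal crosses $\lambda$ copies and one long edge. $\square$

**Lemma 4.8 (The NO instance)** *Let $H$ be a connected subgraph of $G$ that contains $r$ and all terminals. If $c(H)\le\lambda2^{\varepsilon Q}/16$, then some terminal is at distance at least $\lambda\Lambda/4$ from $r$ in $H$.*

**Proof:** Let $V(\pi)$ be the set of nodes whose address begins with $\pi$, and let $d(\pi)$ be the distance from $r$ to $V(\pi)$ in $H$. Clearly $d(\pi\omega)\ge d(\pi)$. Superimpose the parts of $H$ that lie in the copies with address $\pi$. This gives a subgraph $H_\pi$ of $\Gamma$, whose cost we measure without scaling.

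*Claim. If $\omega\ne\omega_0$ and $H_\pi$ does not reach $\omega$, then $d(\pi\omega)\ge d(\pi)+\Lambda$.*

Let $P$ be a shortest simple path in $H$ from $r$ to $V(\pi\omega)$, stopped at its first node in that set. An auxiliary edge can enter $V(\pi\omega)$ only if $\omega=\omega_0$. So the last edge of $P$ is a link from an exit of color $\omega$ in a copy with address $\pi$.

Let $P'$ be the maximal suffix of $P$ inside $V(\pi)$. Then $d(\pi\omega)\ge d(\pi)+\ell(P')$. If $P'$ contains a long edge, the claim follows.

Otherwise $P'$ does not start at a terminal, so it starts at the root of a copy with address $\pi$. It cannot move to the parent copy, which lies outside $V(\pi)$. It cannot enter a child copy and return, since the remaining links are bridges once the long edges are deleted. So it stays in one copy until its last edge. It therefore gives a path in $H_\pi$ from the root to an exit of color $\omega$, and $\ell(P')>\Lambda$. This proves the claim.

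Now choose a terminal uniformly at random, and let $\pi_j$ be its prefix of length $j$. The scaling of the costs gives
$$\sum_{j=0}^{\lambda-1}\mathbb E\,c(H_{\pi_j})\le c(H).$$
Call $\pi$ *cheap* if $c(H_\pi)\le2^{\varepsilon Q}/8$. The expected number of cheap prefixes among $\pi_0,\ldots,\pi_{\lambda-1}$ is at least $\lambda/2$.

If $\pi_j$ is cheap, then $H_{\pi_j}$ reaches at most a quarter of the colors, by Lemma 4.6(ii). The claim then applies to the next color with conditional probability at least $1-\frac14-\frac1{|\Omega|}\ge\frac12$. Hence $\mathbb E\,d(\pi_\lambda)\ge\lambda\Lambda/4$. $\square$

**Proof of Theorems 1.1 and 1.2:** We first turn $G$ into an instance of the required kind.

In the node version, only the long edges have positive length. Subdivide each of them by a node of cost $0$ and length $1$, and give all other nodes length $0$. Let $U$ consist of $r$ and the terminals, and put $L=4$.

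In the edge version, let $M=\lambda(2h+2)$. This bounds the number of edges on a root-to-terminal path in Lemma 4.7. Every edge of length $\ell>0$ has cost zero. Replace it by a path of $M\ell$ edges of cost zero, and then give all edges length $1$. Let $U$ be the set of all nodes, and put $L=10M\Lambda$.

In a YES instance of the edge version, take the tree of Lemma 4.7 together with all the new paths. The terminals are then within distance $3M\Lambda$ of $r$. Through the auxiliary edges, all original nodes are within $4M\Lambda$, and so all nodes are within $5M\Lambda$. A breadth-first tree of this subgraph is therefore feasible. Conversely, any spanning tree of the new graph gives a spanning tree of $G$ of the same cost, in which distances are smaller by a factor of at least $M$.

In both versions we obtain the following gap.

- In a YES instance, $\mathsf{opt}\le\lambda(h+1)$.
- In a NO instance, every tree containing $U$ of cost at most $\lambda2^{\varepsilon Q}/16$ has diameter at least $\lambda L/40$.

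Let $\kappa=1$ in the node version and $\kappa=2$ in the edge version. By increasing $\alpha$ and $\gamma$ slightly, we may assume that they are rational. Put $\eta=(1-\alpha-\kappa\gamma)/4>0$ and
$$\lambda=\lceil41\nu^\gamma\rceil,\qquad Q=\lceil\nu^{\alpha+\eta}\rceil,\qquad h=m\lceil\nu^\eta\rceil.$$
Then $h\le\nu$ for large $\nu$, and $\lambda hQ=O(\nu^{\alpha+\kappa\gamma+2\eta})=O(\nu^{1-2\eta})$.

The numbers of record sequences, colors and replies are at most $2^{hQ\nu^{o(1)}}$. Exits carry no memory, so there are at most $2^{\lambda hQ\nu^{o(1)}}$ copies and terminals. A choice stores assignments to at most $m$ blocks, which take at most $2m\nu/h\le2\nu^{1-\eta}$ bits. Thus the size of the instance and the time to build it are $2^{O(\nu^{1-\eta})}$. In particular, $\log n\le\nu$ for large $\nu$.

Run the supposed approximation algorithm for its polynomial time bound. On a YES instance with large $\nu$, it returns a tree containing $U$ of cost at most $2^{\nu^\alpha}\lambda(h+1)\le\lambda2^{\varepsilon Q}/16$ and diameter at most $\nu^\gamma L<\lambda L/40$. On a NO instance no such tree exists. Checking the output decides 3SAT in time $2^{O(N^{1-\eta/2})}$, contrary to SH. $\square$

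## 5 Open problems

1. Our lower bounds leave factors of $\log^{o(1)}n$ undetermined. Does polylogarithmic cost for Node-SLST require slack $\Omega(\log n/\log\log n)$, under a stronger hypothesis?
2. Can Theorem 1.4 be derandomized?

## References

[1] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] A. Belgi and Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.

[4] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 33(1), 1999.

[5] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[6] Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM*, 63(4), 2016.

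[7] A. Filtser. Hop-constrained metric embeddings and their applications. In *Proc. FOCS*, 2021.

[8] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20(1), 2000.

[9] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. In *Proc. STOC*, 2021.

[10] R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.*, 17(1), 1992.

[11] D. E. Hershkowitz and R. Z. Huang. Simple length-constrained minimum spanning trees. arXiv:2410.08170, 2024.

[12] D. E. Hershkowitz and R. Z. Huang. Planar length-constrained minimum spanning trees. arXiv:2510.09002, 2025.

[13] D. E. Hershkowitz, R. Z. Huang, R. Jain, and M. Korimilli. A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201, 2026.

[14] S. Kapoor and M. Sarwat. Bounded-diameter minimum-cost graph problems. *Theory Comput. Syst.*, 41(4), 2007.

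[15] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1), 1995.

[16] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. In *Proc. APPROX*, 2009.

[17] T. Liu, V. Vaikuntanathan, and H. Wee. Conditional disclosure of secrets via non-linear reconstruction. In *Proc. CRYPTO*, 2017.

[18] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *J. Algorithms*, 28(1), 1998.

[19] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: two metric network design. In *Proc. FOCS*, 2000.

[20] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[21] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

[22] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory*, 23, 1990.
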